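# Minimax cumulative risk of estimating the rate of return in a jump-type Heston model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the maximum likelihood estimator of the rate of return in a continuously observed jump-type Heston model can be improved, when the loss is half the cumulative squared error weighted by the inverse of the variance process. The drift parameters range over a compact box which satisfies the Feller condition and reaches its boundary. The volatility of the volatility, the correlation $\varrho\in(-1,1)$ and the law of the Lévy jump process are known. The worst-case risk up to time $T$ of the maximum likelihood estimator, truncated to the range of the parameter, is $\log T+O(1)$. We prove that the minimax risk is $\max\{\frac12,1-\varrho^2\}\log T+O(1)$ if $\varrho^2\ne\frac12$, and $\frac12\log T+\frac12\log\log T+O(1)$ if $\varrho^2=\frac12$. For $0<\varrho^2<\frac12$, every estimator which does not depend on $T$ loses at least a further $(\varrho^2+o(1))\log\log T$ along a sequence of horizons, and this is sharp.

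*2020 Mathematics Subject Classifications:* 62M05, 62C20, 62B10, 91G70.

*Key words and phrases:* jump-type Heston model, maximum likelihood estimator, minimax lower bound, Feller boundary.

## 1 Introduction

The limit distributions of maximum likelihood estimators (MLEs) for continuously observed Cox–Ingersoll–Ross (CIR) and Heston models are well understood, see Overbeck [14], Ben Alaya and Kebaier [4], [5], and Barczy and Pap [3]. The present paper asks how much better any other estimator can do when the parameters are allowed to approach the boundary of the Feller condition.

Barczy, Ben Alaya, Kebaier and Pap [2] studied the jump-type Heston model

$$
\begin{cases}
dY_t=\kappa(\theta-Y_t)\,dt+\sigma\sqrt{Y_t}\,dW_t,\\
dS_t=\mu S_t\,dt+S_t\sqrt{Y_t}\,\bigl(\varrho\,dW_t+\sqrt{1-\varrho^2}\,dB_t\bigr)+S_{t-}\,dL_t,
\end{cases}\qquad t\ge0. \tag{1.1}
$$

Here $\theta,\kappa,\sigma>0$, $\mu\in\mathbb R$, $\varrho\in(-1,1)$, and $(Y_0,S_0)=(y_0,s_0)\in(0,\infty)^2$. The pair $(W,B)$ is a standard Wiener process in $\mathbb R^2$, and $L$ is an independent Lévy process with no Gaussian part and with jumps larger than $-1$. Only $\theta,\kappa,\mu$ are unknown.

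They found two regimes for the MLE of the rate of return $\mu$. If $\theta\kappa>\sigma^2/2$, it is asymptotically normal with rate $\sqrt T$. If $\theta\kappa=\sigma^2/2$, its error multiplied by $T$ converges in law to

$$
\frac{\sigma}{\kappa}\Bigl(\frac{\varrho}{\mathcal T}+\frac{\sqrt{1-\varrho^2}}{\sqrt{\mathcal T}}\,\mathcal Z\Bigr), \tag{1.2}
$$

where $\mathcal T$ is the hitting time of $1$ by a standard Wiener process and $\mathcal Z$ is an independent standard normal variable [2, Theorems 5.1 and 5.3].

Under the strict Feller condition, Benke and Pap [6] proved local asymptotic normality and efficiency of the MLE for a subcritical Heston model. Ning [13] recently obtained local asymptotic normality for the CIR process sampled at high frequency under the same condition. These results concern a fixed parameter off the boundary.

To compare estimators in both regimes and in between, we need a loss which does not presuppose a rate. For a process $\widetilde\mu=(\widetilde\mu_t)_{t\ge0}$ of estimates, each based on the observations up to time $t$, we use the cumulative risk

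$$
R_T(\widetilde\mu,\psi):=\frac12\,\mathbb E_\psi\int_0^T\frac{(\widetilde\mu_t-\mu)^2}{Y_t}\,dt, \tag{1.3}
$$

where $\psi$ collects the drift parameters. Up to a constant factor, $dt/Y_t$ is the increment of the observed Fisher information about $\mu$. If $L=0$, then (1.3), when finite, is the expected logarithmic wealth lost by an investor who uses $\widetilde\mu$ in the growth-optimal portfolio (Remark 6.4).

The aim of this paper is to find the minimax value of (1.3) over a compact box $\Psi$ which lies in the region $\theta\kappa\ge\sigma^2/2$ and has a face on its boundary, see (2.1). The truncated MLE has worst-case risk $\log T+O(1)$ for every $\varrho$. We prove that, for every $L$,

$$
\inf_{\widetilde\mu}\sup_{\psi\in\Psi}R_T(\widetilde\mu,\psi)=O(1)+
\begin{cases}
(1-\varrho^2)\log T&\text{if }\varrho^2<\frac12,\\
\frac12\log T+\frac12\log\log T&\text{if }\varrho^2=\frac12,\\
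\frac12\log T&\text{if }\varrho^2>\frac12.
\end{cases} \tag{1.4}
$$

Thus the MLE is asymptotically minimax if and only if $\varrho=0$. Asymptotically, its worst-case risk can be reduced by the fraction $\min\{\varrho^2,\frac12\}$ and by no more.

In regular models the cumulative cost of one unknown parameter is $\frac12\log T$, and the Jeffreys prior is asymptotically least favourable, see Rissanen [17] and Clarke and Barron [7]. Takeuchi and Barron [19] give minimax regret bounds for dependent data under conditions which include equicontinuity of the normalized Fisher information. Here that quantity blows up at the boundary. For non-stationary time series, Wei [20] related the cumulative error of least squares predictors to the logarithm of the observed information. Ploberger and Phillips [15] proved corresponding lower bounds outside parameter sets of small Lebesgue measure. In finance, see the universal portfolios of Cover [8] and Jamshidian [11], and the study of growth lost to estimation by Kardaras, Koo and Ruf [12].

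Our result for the MLE is an analogue of Wei's. Formula (1.4) is of a different kind, since for $\varrho^2\le\frac12$ it is determined by a parameter set of vanishing measure. To our knowledge, the dependence on $\varrho$ and the transition at $\varrho^2=\frac12$ are new.

The paper is arranged in the following way. Section 2 gives bounds for the observed information which are uniform up to the boundary. Section 3 treats the MLE. Section 4 contains the lower bounds, and Section 5 constructs estimators which attain them. In Section 6 we prove (1.4), determine the price of not knowing $T$, and find the minimax risk at a given distance from the boundary. The appendices collect the classical tools that we use.

The transition can be explained as follows. Let $\varepsilon$ be the suitably scaled distance from the boundary, and write $\mu=b+\varrho\varepsilon$. The variance process carries information on $\varepsilon$, and the part of the return orthogonal to it carries information on $b$. For $\varepsilon$ of order $T^{-\alpha}$, $\alpha\in[0,1]$, both can be resolved to precision $T^{-(1+\alpha)/2}$. Learning $b$ within an interval of order $1$ costs $(1-\varrho^2)\frac{1+\alpha}2\log T$. Learning $\varepsilon$ within an interval of order $T^{-\alpha}$ costs only $\varrho^2\frac{1-\alpha}2\log T$. The sum increases with $\alpha$ exactly when $\varrho^2<\frac12$.

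## 2 Preliminaries

Put

$$
\varepsilon:=\frac1\sigma\Bigl(\theta\kappa-\frac{\sigma^2}2\Bigr),\qquad \lambda:=\frac\kappa\sigma,\qquad b:=\mu-\varrho\varepsilon,\qquad \bar\varrho:=\sqrt{1-\varrho^2}.
$$

We parametrize the model by

$$
\psi=(\varepsilon,\kappa,\mu)\in\Psi:=[0,\varepsilon_+]\times[\kappa_-,\kappa_+]\times[\mu_-,\mu_+], \tag{2.1}
$$

where $\varepsilon_+>0$, $0<\kappa_-\le\kappa_+$ and $\omega:=\mu_+-\mu_->0$. The case of known $\kappa$ is included. The letter $C$ denotes finite positive constants, changing from line to line, which depend only on $\sigma,\varrho,y_0$ and $\Psi$. We write $\Pi$ for the projection of $\mathbb R$ onto $[\mu_-,\mu_+]$, and $(\mathcal F_t)$ for the usual filtration of $(W,B,L)$.

For $\psi\in\Psi$, equation (1.1) has a unique strong solution, and both coordinates stay positive [2, Proposition 2.1]. The laws of $(Y_t,S_t)_{t\le T}$, $\psi\in\Psi$, are mutually equivalent [2, Lemma 3.1]. Define

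$$
J_t:=\int_0^t\frac{du}{Y_u},\qquad M_t:=\int_0^t\frac{dW_u}{\sqrt{Y_u}},\qquad N_t:=\int_0^t\frac{dB_u}{\sqrt{Y_u}}.
$$

By (1.1) and Itô's formula,

$$
\begin{aligned}
X_t&:=\int_0^t\frac{dS_u-S_{u-}\,dL_u}{Y_uS_{u-}}=\mu J_t+\varrho M_t+\bar\varrho N_t,\\
Z_t&:=\frac1\sigma\log\frac{Y_t}{y_0}=\varepsilon J_t+M_t-\lambda t,\\
U_t&:=X_t-\varrho Z_t=bJ_t+\bar\varrho N_t+\varrho\lambda t.
\end{aligned} \tag{2.2}
$$

Both $L$ and $Y$ can be recovered from $S$ [2, Remarks 2.4 and 2.5]. Conversely, $S$ solves $dS_t=S_{t-}(Y_t\,dX_t+dL_t)$. So observing $S$ up to time $t$ amounts to observing $(Y,X,L)$ up to time $t$.

An *estimator* is a real-valued predictable functional $\widetilde\mu=(\widetilde\mu_t)_{t\ge0}$ of $(Y,X,L)$ which does not depend on $\psi$. By the equivalence of the laws, the stochastic integrals used below to build estimators have versions common to all $\psi\in\Psi$.

**2.1 Lemma.** *For all $\psi\in\Psi$, $t\ge1$ and $x>0$,*

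$$
\mathbb P(Y_t\le x)\le Cx,\qquad \mathbb P\Bigl(\sup_{u\le t}Y_u\ge x\Bigr)\le\frac{Ct}x. \tag{2.3}
$$

*If $x\le1$, then also*

$$
\mathbb E\bigl(Y_t^{-1}\mathbf 1_{\{Y_t\ge x\}}\,\big|\,\mathcal F_{t-1}\bigr)\le C\bigl(1+\log(1/x)\bigr). \tag{2.4}
$$

**Proof.** Let $h:=\sigma^2(1-e^{-\kappa})/(2\kappa)$, which is bounded away from zero on $\Psi$. The non-central chi-square transition law of $Y$ and the inequality $2\theta\kappa\ge\sigma^2$ give, for $s\ge0$,

$$
\mathbb E(e^{-sY_t}\mid\mathcal F_{t-1})=(1+hs)^{-2\theta\kappa/\sigma^2}\exp\Bigl\{-\frac{se^{-\kappa}Y_{t-1}}{1+hs}\Bigr\}\le\frac1{1+hs}.
$$

Markov's inequality with $s=1/x$ yields the first bound in (2.3). Since $y^{-1}\mathbf 1_{\{y\ge x\}}\le2\int_0^\infty e^{-s(x+y)}\,ds$, the left side of (2.4) is at most $2\int_0^\infty e^{-sx}(1+hs)^{-1}ds$, and (2.4) follows. Finally, if $\tau:=\inf\{u:Y_u\ge x\}$, then $x\,\mathbb P(\tau\le t)\le\mathbb EY_{t\wedge\tau}\le y_0+\theta\kappa t$. □

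The order of magnitude of $J_T$ will be described by

$$
H_T(\varepsilon):=\frac{T^2}{1+\varepsilon T}=T\,n_T(\varepsilon),\qquad\text{where}\quad n_T(\varepsilon):=\frac1{\varepsilon+1/T}.
$$

We often omit the argument $\varepsilon$. The function $T\mapsto H_T$ is increasing, and $(1+\varepsilon_+)^{-1}\le H_T\le T^2$ for $T\ge1$.

**2.2 Proposition.** *There is $c_0\in(0,1]$, depending only on $\sigma$ and $\kappa_-$, such that for all $\psi\in\Psi$, $T\ge1$ and $u>0$,*

$$
\mathbb P(J_T\le u)\le Ce^{-c_0T}+e^{-c_0T^2/u}\qquad\text{if }\varepsilon u\le c_0T, \tag{2.5}
$$

$$
\mathbb E(\varepsilon J_T)\le CT, \tag{2.6}
$$

$$
\mathbb P(J_T\le u)\le C\Bigl(\frac{1+u}{H_T}\Bigr)^4,\qquad \mathbb P(J_T>u)\le C\Bigl(\frac{H_T}u\Bigr)^{1/4}, \tag{2.7}
$$

$$
\mathbb E\,|\log(1+J_T)-\log H_T|\le C,\qquad \mathbb E\log(J_T+H_T)\le\log H_T+C. \tag{2.8}
$$

**Proof.** Suppose that $\varepsilon u\le\lambda T/4$. If $J_T\le u$ and $Z_T\ge-\lambda T/4$, then $M_T\ge\lambda T/2$ by (2.2). Hence (2.3) and (B.1) give

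$$
\mathbb P(J_T\le u)\le\mathbb P(Y_T<y_0e^{-\kappa T/4})+e^{-\lambda^2T^2/(8u)}\le Ce^{-\kappa T/4}+e^{-\lambda^2T^2/(8u)}.
$$

This proves (2.5).

If $u\le c_0H_T$, then $\varepsilon u\le c_0T$. As $H_T\le T^2$, the right side of (2.5) is then at most $CH_T^{-4}+C(u/H_T)^4$. If $u>c_0H_T$, the first bound in (2.7) is trivial.

Let $\Xi:=\lambda T+\sup_{t\le T}Z_t$. By (2.3), $\mathbb P(\sup_{t\le T}Z_t\ge x)\le CTe^{-\sigma x}$, so $\mathbb E\,\Xi\le CT$. Moreover,

$$
\varepsilon J_t+M_t\le\Xi,\qquad t\le T.
$$

Localizing $M$ and using monotone convergence, we obtain (2.6).

Write $M_t=\beta_{J_t}$ with a standard Wiener process $\beta$. On $\{J_T>u\}$ we have $\sup_{v\le u}\beta_v\le\Xi$. Thus, by (B.2),

$$
\mathbb P(J_T>u)\le\frac{CT}x+\frac x{\sqrt u},\qquad x>0.
$$

The choice $x=T^{1/2}u^{1/4}$ gives the bound $C(T^2/u)^{1/4}$. For $\varepsilon>0$, (2.6) also gives the bound $1\wedge(CT/(\varepsilon u))\le C(T/(\varepsilon u))^{1/4}$. Since $\min\{T^2,T/\varepsilon\}\le2H_T$, the second bound in (2.7) follows. Integration of the two tail bounds yields (2.8). □

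**2.3 Lemma.** *Let $K$ be a continuous local martingale with $K_0=0$ and $\langle K\rangle=J$. Then, for all $\psi\in\Psi$ and $T\ge1$,*

$$
\mathbb E\bigl(1\wedge(K_T/J_T)^2\bigr)\le C/H_T.
$$

**Proof.** We may assume $H_T\ge1$. Let $1\le s\le\sqrt{H_T}$ and $u:=H_T/s\ge1$. Writing $K_t=\beta_{J_t}$ and using (2.7) and (B.2), we get

$$
\mathbb P\Bigl(\frac{|K_T|}{J_T}>\frac s{\sqrt{H_T}}\Bigr)\le\mathbb P(J_T\le u)+\mathbb P\Bigl(\sup_{v\ge u}\frac{|\beta_v|}v>\frac s{\sqrt{H_T}}\Bigr)\le Cs^{-4}+2e^{-s/2}.
$$

Therefore $H_T\,\mathbb E(1\wedge(K_T/J_T)^2)\le1+\int_1^\infty2s\,(Cs^{-4}+2e^{-s/2})\,ds\le C$. □

## 3 Cumulative risk of the MLE

By [2, Proposition 3.2], the MLE of $\mu$ at time $t>0$ is $X_t/J_t$. To avoid a divergence of (1.3) at $t=0$, we truncate it and put

$$
\widehat\mu_t:=\Pi(X_t/J_t),\quad t>0,\qquad \widehat\mu_0:=\mu_-.
$$

Truncation can only reduce the error. By (2.2) and Lemma 2.3,

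$$
\mathbb E(\widehat\mu_t-\mu)^2\le C/H_t=C(t^{-2}+\varepsilon t^{-1}),\qquad t\ge1. \tag{3.1}
$$

**3.1 Theorem.** *For all $\psi\in\Psi$ and $1\le n\le T$,*

$$
R_T(\widehat\mu,\psi)\le\frac12\log H_T+C,\qquad \frac12\,\mathbb E\int_n^T(\widehat\mu_t-\mu)^2\,dJ_t\le\frac12\log\frac{H_T}{H_n}+C. \tag{3.2}
$$

*If $d_\mu:=\min\{\mu-\mu_-,\mu_+-\mu\}>0$, then $R_T(\widehat\mu,\psi)\ge\frac12\log H_T-C(1+d_\mu^{-2})$. In particular,*

$$
\Bigl|\sup_{\psi\in\Psi}R_T(\widehat\mu,\psi)-\log T\Bigr|\le C,\qquad T\ge1.
$$

**Proof.** Write $\varrho M_t+\bar\varrho N_t=\beta_{J_t}$ and $\Phi_v:=(\Pi(\mu+\beta_v/v)-\mu)^2$. Then $\Phi_v\le\omega^2\wedge(\beta_v/v)^2$, and

$$
\mathbb E\int_n^T(\widehat\mu_t-\mu)^2\,dJ_t=\int_0^\infty\mathbb E\bigl(\Phi_v\mathbf 1_{\{J_n<v<J_T\}}\bigr)\,dv.
$$

For every event $F$, the Cauchy–Schwarz inequality gives $\mathbb E(\Phi_v\mathbf 1_F)\le\sqrt{3\,\mathbb P(F)}/v$. By (2.7), the integrand on the right is therefore at most

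- $\omega^2$ for $v\le1$;
- $Cv/H_n^2$ for $1\le v\le H_n$;
- $1/v$ for $H_n\le v\le H_T$;
- $Cv^{-1}(H_T/v)^{1/8}$ for $v\ge H_T$.

Integration gives the second bound in (3.2). In the same way, $2R_1(\widehat\mu,\psi)\le\omega^2+C\int_1^\infty v^{-9/8}dv$, and the first bound follows by taking $n=1$.

For the lower bound we may assume $H_T\ge1$. We have

$$
\Phi_v\ge d_\mu^2\wedge(\beta_v/v)^2\ge(\beta_v/v)^2-d_\mu^{-2}(\beta_v/v)^4.
$$

Hence, for $1\le v\le H_T$,

$$
\mathbb E\bigl(\Phi_v\mathbf 1_{\{J_T>v\}}\bigr)\ge\frac1v-\frac3{d_\mu^2v^2}-\frac{Cv}{H_T^2},
$$

and we integrate over $[1,H_T]$. The last assertion follows from $H_T(\varepsilon)\le H_T(0)=T^2$. □

## 4 Lower bounds for arbitrary estimators

In this section $\kappa\in[\kappa_-,\kappa_+]$ is fixed. Let $I$ be the middle third of $[\mu_-,\mu_+]$, and let

$$
\varepsilon_0:=\min\{1,\varepsilon_+,\omega/3\}.
$$

Then $\psi_{\varepsilon,b}:=(\varepsilon,\kappa,b+\varrho\varepsilon)$ belongs to $\Psi$ for all $\varepsilon\in[0,\varepsilon_0]$ and $b\in I$. We write $\mathbb P_\varepsilon$ for the law of $Y$, which does not depend on $b$. Put

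$$
V_t:=Z_t+\lambda t=\varepsilon J_t+M_t,\qquad \mathcal E_t(g):=\exp\Bigl\{\int_0^tg\,dV-\frac12\int_0^tg^2\,dJ\Bigr\}.
$$

The likelihood formula [2, Lemma 3.1], applied with zero correlation and with only $\theta$ varying, reads

$$
\frac{d\mathbb P_\varepsilon}{d\mathbb P_0}\bigg|_{\sigma(Y_u,\,u\le t)}=\exp\Bigl\{\varepsilon V_t-\frac{\varepsilon^2}2J_t\Bigr\}=\mathcal E_t(\varepsilon). \tag{4.1}
$$

The first step extracts from any estimator of $\mu$ an estimator of $\varepsilon$ based on $Y$ alone.

**4.1 Proposition.** *For every estimator $\widetilde\mu$ there is a $[0,\varepsilon_0]$-valued predictable functional $g$ of $Y$, depending neither on $\varepsilon$ nor on $T$, such that for all $\varepsilon\in[0,\varepsilon_0]$ and $T\ge1$,*

$$
\frac1{|I|}\int_IR_T(\widetilde\mu,\psi_{\varepsilon,b})\,db\ge\frac{\bar\varrho^2}2\log H_T(\varepsilon)+\frac{\varrho^2}2\,\mathbb E_\varepsilon\int_0^T(g_t-\varepsilon)^2\,dJ_t-C. \tag{4.2}
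$$

**Proof.** Replacing $\widetilde\mu$ by $\Pi(\widetilde\mu)$, we may assume that it is bounded. Let $b$ be uniformly distributed on $I$ and independent of $(W,B,L)$. Put $U^\circ:=bJ+\bar\varrho N$, so that $X=U^\circ+\varrho V$.

Condition on the whole path $Y=y$. Then $J$ and $V$ are deterministic functions of $y$. Since $B$ is independent of $Y$, the process $U^\circ$ has the form $bJ_t+\bar\varrho\beta_{J_t}$, where $b$, $L$ and the Wiener process $\beta$ are independent. In particular, the conditional law of $(b,X,L)$ does not depend on $\varepsilon$. Denote the corresponding expectation by $\mathbb E^y$.

Let $\bar b_t:=\mathbb E^y(b\mid U^\circ_u,L_u,\ u\le t)$. The variable $b-\bar b_t$ is orthogonal to $\widetilde\mu_t-\bar b_t-\varrho\varepsilon$. Together with Jensen's inequality, this gives

$$
\mathbb E^y(\widetilde\mu_t-b-\varrho\varepsilon)^2\ge\mathbb E^y(b-\bar b_t)^2+\bigl(\mathbb E^y(\widetilde\mu_t-b)-\varrho\varepsilon\bigr)^2. \tag{4.3}
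$$

For $\varrho\ne0$, let $g_t(y)$ be the projection of $\varrho^{-1}\mathbb E^y(\widetilde\mu_t-b)$ onto $[0,\varepsilon_0]$. For $\varrho=0$, let $g:=0$. By Fubini's theorem applied to the law of $(b,\beta,L)$, $g$ is a predictable functional of $y$. The last term in (4.3) is at least $\varrho^2(g_t-\varepsilon)^2$.

In the time scale $v=J_t$, the process $U^\circ/\bar\varrho$ is a Wiener process with drift $\xi:=b/\bar\varrho$. Apply Lemma A.2 to it on $[0,J_T]$, taking for $q$ the normal density with mean $U^\circ_T/(\bar\varrho J_T)$ and variance $1/J_T$. Since $\mathbb E^y\log q(\xi)\ge\frac12\log J_T-C$, and since the risk is non-negative, we obtain

$$
\frac12\int_0^T\mathbb E^y(b-\bar b_t)^2\,dJ_t\ge\frac{\bar\varrho^2}2\log(1+J_T)-C. \tag{4.4}
$$

Now integrate (4.3) with respect to $\frac12dJ_t$ and $\mathbb P_\varepsilon(dy)$, and use (4.4) and (2.8). □

**4.2 Theorem.** *Let $\pi$ be a bounded probability density on $[0,\varepsilon_0]$. For every estimator $\widetilde\mu$ and every $T\ge1$,*

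$$
\sup_{\psi\in\Psi:\ \pi(\varepsilon)>0}R_T(\widetilde\mu,\psi)\ge\int_0^{\varepsilon_0}\Bigl(\frac12\log H_T(x)-\varrho^2\log\pi(x)\Bigr)\pi(x)\,dx-C, \tag{4.5}
$$

*where $C$ does not depend on $\pi$.*

**Proof.** Give $\varepsilon$ the prior $\pi$. By (4.1), its posterior density given $(Y_u)_{u\le t}$ is proportional to $\pi(x)\mathcal E_t(x)$, so Lemma A.2 applies. Let $\widehat\varepsilon$ be the projection of $V_T/J_T$ onto $[0,\varepsilon_0]$. Lemma 2.3 gives $\mathbb E_\varepsilon(\widehat\varepsilon-\varepsilon)^2\le C/H_T(\varepsilon)$.

The function $s(x):=2\sqrt{1+xT}$ satisfies $s'(x)=\sqrt{H_T(x)}$ and

$$
|s(\varepsilon)-s(\widehat\varepsilon)|=\frac{2T|\varepsilon-\widehat\varepsilon|}{\sqrt{1+\varepsilon T}+\sqrt{1+\widehat\varepsilon T}}\le2\sqrt{H_T(\varepsilon)}\,|\varepsilon-\widehat\varepsilon|.
$$

Hence $\mathbb E_\varepsilon(s(\varepsilon)-s(\widehat\varepsilon))^2\le C$. With $\phi$ the standard normal density, define

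$$
q(x):=s'(x)\,\phi\bigl(s(x)-s(\widehat\varepsilon)\bigr),\qquad x\in[0,\varepsilon_0].
$$

Then $\int q\le1$ and $\mathbb E_\varepsilon\log q(\varepsilon)\ge\frac12\log H_T(\varepsilon)-C$. For the functional $g$ of Proposition 4.1, Lemma A.2 yields

$$
\int\Bigl(\frac12\,\mathbb E_x\int_0^T(g_t-x)^2\,dJ_t\Bigr)\pi(x)\,dx\ge\int\Bigl(\frac12\log H_T(x)-\log\pi(x)\Bigr)\pi(x)\,dx-C.
$$

It remains to integrate (4.2) with respect to $\pi$. □

**4.3 Remark.** For $\varrho\ne0$, the right side of (4.5) is maximized by $\pi\propto H_T^{1/(2\varrho^2)}$. This is the Jeffreys-type density $\sqrt{H_T}$ raised to the power $1/\varrho^2$. The transition in (1.4) occurs where $x^{-1/(2\varrho^2)}$ ceases to be integrable at zero.

The next bound concerns a single estimator used for all horizons. Its proof uses disjoint events on a geometric sequence of scales, an idea from sequential testing which goes back to Farrell [10].

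**4.4 Theorem.** *For every estimator $\widetilde\mu$,*

$$
\limsup_{T\to\infty}\frac{\sup_{\psi\in\Psi}R_T(\widetilde\mu,\psi)-(1-\varrho^2)\log T}{\log\log T}\ge\varrho^2.
$$

**Proof.** Fix $\eta\in(0,\frac12)$. By (2.6), there is $Q\ge2$ such that $\mathbb P_\varepsilon(\varepsilon J_T>QT)\le\eta$ for all $\varepsilon\in[0,\varepsilon_0]$ and $T\ge1$. With $c:=c_0/Q<1$, put

$$
\varepsilon_j:=c^j,\qquad T_j:=\frac{(\log j)^2}{\varepsilon_j},\qquad F_j:=\{J_{T_j}\le QT_j/\varepsilon_j\},\qquad j\ge3.
$$

If $i<j$, then $\varepsilon_jQT_i/\varepsilon_i\le c_0T_i$. Provided that $\varepsilon_j\le\varepsilon_0$, (2.5) therefore gives

$$
\mathbb P_{\varepsilon_j}(F_i)\le Ce^{-c_0T_i}+e^{-c(\log i)^2}.
$$

The right side is summable in $i$. Choose $j_0\ge3$ so that its sum over $i\ge j_0$ is at most $\eta$, and $\varepsilon_{j_0}\le\varepsilon_0$. The events

$$
G_j:=F_j\setminus\bigcup_{j_0\le i<j}F_i,\qquad j\ge j_0,
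$$

are disjoint, $G_j$ is determined by $(Y_t)_{t\le T_j}$, and $\mathbb P_{\varepsilon_j}(G_j)\ge1-2\eta$.

Let $g$ be as in Proposition 4.1. Under $\mathbb P_0$ we have $V=M$, so $\mathcal E(g)$ is a positive supermartingale. Optional stopping, at the time which equals $T_j$ on $G_j$ and is infinite outside $\bigcup_jG_j$, shows that

$$
\sum_{j\ge j_0}\alpha_j\le1,\qquad\text{where}\quad\alpha_j:=\mathbb E_0\bigl(\mathcal E_{T_j}(g)\mathbf 1_{G_j}\bigr).
$$

Hence $\alpha_j\le1/j$ for infinitely many $j$.

Take such a $j$, and let $\Lambda:=\mathcal E_{T_j}(g)/\mathcal E_{T_j}(\varepsilon_j)$. By (4.1), $\mathbb E_{\varepsilon_j}\Lambda\le1$ and $\mathbb E_{\varepsilon_j}(\Lambda\mathbf 1_{G_j})\le1/j$. Thus

$$
\mathbb E_{\varepsilon_j}\exp\{\log\Lambda+\mathbf 1_{G_j}\log j\}\le2.
$$

Since $g$ is bounded and $\mathbb E_{\varepsilon_j}J_{T_j}<\infty$, formula (A.1) and Jensen's inequality give

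$$
\frac12\,\mathbb E_{\varepsilon_j}\int_0^{T_j}(g_t-\varepsilon_j)^2\,dJ_t=-\mathbb E_{\varepsilon_j}\log\Lambda\ge(1-2\eta)\log j-\log2.
$$

Inserting this in (4.2), we obtain, for infinitely many $j$,

$$
\sup_{\psi\in\Psi}R_{T_j}(\widetilde\mu,\psi)\ge\bar\varrho^2\log T_j-\frac12\log\bigl(1+(\log j)^2\bigr)+\varrho^2(1-2\eta)\log j-C.
$$

As $\log\log T_j/\log j\to1$ and $\eta$ is arbitrary, the theorem follows. □

## 5 Improving the MLE near the Feller boundary

We shall estimate $b$ and $\varepsilon$ separately. The obstacle is the unknown $\kappa$, which enters both $U$ and $Z$ in (2.2). We remove it by using this decomposition only at times when $Y$ is very small. The total length of these times has a bounded second moment, so the terms containing $\kappa$ cost only $O(1)$. At the remaining times a delayed MLE is good enough.

Define

$$
\chi_t:=\mathbf 1_{\{t\ge2,\ Y_t<t^{-3}\}},\qquad A_t:=\int_0^t\chi_u\,dJ_u,\qquad D_t:=\int_0^t\chi_u\,du.
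$$

Minkowski's inequality and (2.3) give

$$
\mathbb ED_\infty^2\le\Bigl(\int_2^\infty\mathbb P(\chi_t=1)^{1/2}\,dt\Bigr)^2\le C. \tag{5.1}
$$

For a bounded predictable functional $g$ of $Y$ which does not depend on $\psi$, define the estimator

$$
\mu^g_t:=\begin{cases}
\widehat\mu_t&\text{if }t<2,\\
\widehat\mu_{t-1}&\text{if }t\ge2\text{ and }\chi_t=0,\\
\Pi(\widetilde b_t+\varrho g_t)&\text{if }\chi_t=1,
\end{cases}
\qquad\text{where}\quad\widetilde b_t:=\frac{\int_0^t\chi_u\,dU_u}{1+A_t}.
$$

**5.1 Lemma.** *For all such $g$, all $\psi\in\Psi$ and $T\ge1$,*

$$
\begin{aligned}
R_T(\mu^g,\psi)\le{}&\frac{\bar\varrho^2}2\log H_T+\frac{\varrho^2}2\,\mathbb E\int_0^T(g_t-\varepsilon)^2\,dA_t\\
&+\frac12\,\mathbb E\int_0^T\frac{(g_t-\varepsilon)^2}{\sqrt{1+A_t}}\,dA_t+C\bigl(1+\varepsilon(\log T)^2\bigr),
\end{aligned}
$$

*where $C$ does not depend on $g$.*

**Proof.** By Theorem 3.1, the times $t<2$ contribute at most $C$. For the times $t\ge2$ with $\chi_t=0$, we condition on $\mathcal F_{t-1}$ and use (2.4) with $x=t^{-3}$, together with (3.1). Their contribution is at most

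$$
C\int_2^{T\vee2}\Bigl(\frac1{t^2}+\frac\varepsilon t\Bigr)\log t\,dt\le C\bigl(1+\varepsilon(\log T)^2\bigr).
$$

When $\chi_t=1$, the error before projection is, by (2.2),

$$
\widetilde b_t+\varrho g_t-\mu=\varrho(g_t-\varepsilon)+\Delta_t+\bar\varrho\,\frac{\int_0^t\chi_u\,dN_u}{1+A_t},\qquad \Delta_t:=\frac{\varrho\lambda D_t-b}{1+A_t}.
$$

Given $Y$, the first two terms are deterministic. The third is centred normal with variance $\bar\varrho^2A_t/(1+A_t)^2\le\bar\varrho^2/(1+A_t)$. Hence these times contribute at most

$$
\frac12\,\mathbb E\int_0^T\bigl(\varrho(g_t-\varepsilon)+\Delta_t\bigr)^2dA_t+\frac{\bar\varrho^2}2\,\mathbb E\log(1+A_T).
$$

Since $A_T\le J_T$, the last term is at most $\frac{\bar\varrho^2}2\log H_T+C$ by (2.8). Further, $|\Delta_t|\le\Gamma/(1+A_t)$ with $\Gamma:=C(1+D_\infty)$, so

$$
\bigl(\varrho(g_t-\varepsilon)+\Delta_t\bigr)^2\le\varrho^2(g_t-\varepsilon)^2+\frac{(g_t-\varepsilon)^2}{\sqrt{1+A_t}}+\frac{2\Gamma^2}{(1+A_t)^{3/2}}.
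$$

The $dA_t$-integral of the last term is at most $4\Gamma^2$, and (5.1) completes the proof. □

Our first construction treats $\varepsilon$ as zero for an initial period and then switches to the MLE. Let $\mu^0$ be the estimator $\mu^g$ with $g\equiv0$. For $n\ge1$, let $\mu^{[n]}_t:=\mu^0_t$ if $t\le n$, and $\mu^{[n]}_t:=\widehat\mu_t$ if $t>n$.

**5.2 Proposition.** (i) *If $\psi\in\Psi$, $1\le n\le T$ and $\varepsilon n\le1\vee\varepsilon_+$, then*

$$
R_T(\mu^{[n]},\psi)\le\frac12\log H_T-\varrho^2\log n+C.
$$

(ii) *There is an estimator $\mu^\sharp$ such that, for all $\psi\in\Psi$ and $T\ge1$, we have $R_T(\mu^\sharp,\psi)\le R_T(\widehat\mu,\psi)+\log2$ and*

$$
R_T(\mu^\sharp,\psi)\le\frac12\log T+\Bigl(\frac12-\varrho^2\Bigr)\log n_T(\varepsilon)+2\log\log\bigl(3+n_T(\varepsilon)\bigr)+C. \tag{5.2}
$$

**Proof.** (i) By (2.6), $\mathbb E(\varepsilon^2A_n)\le C\varepsilon n\le C$. Also $\varepsilon(\log n)^2\le C$. Lemma 5.1 gives $R_n(\mu^0,\psi)\le\frac{\bar\varrho^2}2\log H_n+C$. Adding the second bound in (3.2), we get

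$$
R_T(\mu^{[n]},\psi)\le\frac12\log H_T-\frac{\varrho^2}2\log H_n+C,
$$

and $H_n\ge n^2/C$.

(ii) Apply Lemma A.3 to the estimators $\mu^{[2^j]}$, $j\ge0$, with weights $p_j:=1/((j+1)(j+2))$. This is allowed because all those with $2^j\ge T$ coincide on $[0,T]$. Since $\mu^{[1]}=\widehat\mu$ and $p_0=\frac12$, the first assertion holds.

For (5.2), take the largest $j$ with $2^j\le1\vee n_T$. Then $2^j\le T$, $\varepsilon2^j\le1\vee\varepsilon_+$, $2^j\ge n_T/2$ and $\log(1/p_j)\le2\log\log(3+n_T)+C$. Now use (i) and $H_T=Tn_T$. □

In this construction the choice of a scale costs $\log(1/p_j)$, whereas the lower bound (4.5) charges only $\varrho^2$ times such a term. To recover the factor $\varrho^2$, the second construction learns $\varepsilon$ from the variance process.

Let $a:=2\varepsilon_++1$. Let $\mathcal P$ be the set of even probability densities on $[-a,a]$ which are non-increasing on $(0,a]$ and at least $1/(4a)$. For $\pi\in\mathcal P$, put

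$$
V^\chi_t:=\int_0^t\chi_u\,dZ_u,\qquad
g^\pi_t:=\frac{\int x\exp\{xV^\chi_t-x^2A_t/2\}\,\pi(x)\,dx}{\int\exp\{xV^\chi_t-x^2A_t/2\}\,\pi(x)\,dx},
$$

and let $\mu^\pi$ be the estimator $\mu^g$ with $g=g^\pi$.

**5.3 Proposition.** *For all $\pi\in\mathcal P$, $\psi\in\Psi$ and $T\ge1$,*

$$
R_T(\mu^\pi,\psi)\le\frac12\log H_T(\varepsilon)-\varrho^2\log\pi(2\varepsilon+1/T)+C\bigl(1+\varepsilon(\log T)^2\bigr), \tag{5.3}
$$

*where $C$ does not depend on $\pi$.*

**Proof.** Write $g=g^\pi$. By (2.2),

$$
dV^\chi_t=f_t\,dA_t+\chi_t\,dM_t,\qquad f_t:=\varepsilon-\lambda Y_t.
$$

We use the notation $\mathcal E$ of Appendix A for the pair $(V^\chi,A)$. For real $h$,

$$
\mathcal E_t(\varepsilon+h)+\mathcal E_t(\varepsilon-h)=2\,\mathcal E_t(\varepsilon)\cosh\bigl(h(V_t^\chi-\varepsilon A_t)\bigr)e^{-h^2A_t/2}\ge2\,\mathcal E_t(\varepsilon)\,e^{-h^2A_t/2}.
$$

By Lemma A.1 and the shape of $\pi$, it follows that

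$$
\mathcal E_t(g)=\int\mathcal E_t(x)\pi(x)\,dx\ge2r\,\pi(\varepsilon+r)\,e^{-r^2A_t/2}\,\mathcal E_t(\varepsilon),\qquad 0<r\le a-\varepsilon.
$$

Moreover, $(g-f)^2-(\varepsilon-f)^2=(g-\varepsilon)^2+2\lambda Y(g-\varepsilon)$, while $Y\,dA=dD$ and $|g-\varepsilon|\le2a$. Hence (A.1) shows that almost surely, simultaneously for all $t\ge0$ and $r\in(0,a-\varepsilon]$,

$$
\frac12\int_0^t(g-\varepsilon)^2\,dA\le-\log\bigl(2r\,\pi(\varepsilon+r)\bigr)+\frac{r^2A_t}2+CD_\infty+\int_0^t(g-\varepsilon)\chi\,dM. \tag{5.4}
$$

We use (5.4) twice. Each time we localize the stochastic integral, take expectations, and apply (5.1) and monotone convergence.

First take $t\le T$ and $r:=(A_T+H_T)^{-1/2}$. Then $r^2A_t\le1$ and $r\le H_T^{-1/2}\le\varepsilon+1/T$, so that $\varepsilon+r\le2\varepsilon+1/T\le a$. With (2.8) we obtain

$$
\frac12\,\mathbb E\int_0^T(g-\varepsilon)^2\,dA\le\frac12\log H_T-\log\pi(2\varepsilon+1/T)+C. \tag{5.5}
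$$

Next let $\tau_j:=\inf\{t:1+A_t\ge4^j\}$, $j\ge0$, and take $t\le T\wedge\tau_j$ and $r:=2^{-j}$. Since $\pi\ge1/(4a)$, we get $\mathbb E\int_0^{T\wedge\tau_j}(g-\varepsilon)^2dA\le C(1+j)$. Splitting $[0,T]$ at the times $\tau_j$ yields

$$
\mathbb E\int_0^T\frac{(g-\varepsilon)^2}{\sqrt{1+A}}\,dA\le C\sum_{j\ge1}2^{-(j-1)}(1+j)\le C. \tag{5.6}
$$

Inserting (5.5) and (5.6) in Lemma 5.1 proves (5.3). □

## 6 Asymptotic behaviour of the minimax risk

Put

$$
v_T:=\max\Bigl\{\frac12,\,1-\varrho^2\Bigr\}\log T+\frac12\,\mathbf 1_{\{\varrho^2=1/2\}}\log\log T.
$$

**6.1 Theorem.** *Consider the continuously observed model (1.1) with known $\sigma>0$, $\varrho\in(-1,1)$, initial value and law of $L$, and let $\Psi$ be as in (2.1). Then*

$$
\Bigl|\,\inf_{\widetilde\mu}\sup_{\psi\in\Psi}R_T(\widetilde\mu,\psi)-v_T\Bigr|\le C,\qquad T\ge16,
$$

*where $C$ depends only on $\sigma,\varrho,y_0$ and $\Psi$. The upper bound is attained by an estimator whose risk is at most $R_T(\widehat\mu,\psi)+\log4$ at every $\psi\in\Psi$. If $\varrho=0$ or $\varrho^2>\frac12$, this estimator can be chosen independently of $T$.*

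**Proof.** If $\varrho=0$, the lower bound is (4.2) with $\varepsilon=0$, and the upper bound is Theorem 3.1.

Let $\varrho\ne0$ and $p:=1/(2\varrho^2)$. For fixed $z>0$, the integral

$$
\mathcal I_T(z):=\int_0^zn_T(x)^p\,dx=\int_0^z(x+1/T)^{-p}\,dx
$$

is of exact order $T^{p-1}$ if $p>1$, of exact order $\log T$ if $p=1$, and of exact order $1$ if $p<1$. Since $\frac12+\varrho^2(p-1)=1-\varrho^2$, we get

$$
\Bigl|\frac12\log T+\varrho^2\log\mathcal I_T(z)-v_T\Bigr|\le C,\qquad z\in\{\varepsilon_0,a\},\quad T\ge16. \tag{6.1}
$$

*Lower bound.* Take $\pi:=n_T^p/\mathcal I_T(\varepsilon_0)$ in Theorem 4.2. Then

$$
\frac12\log H_T(x)-\varrho^2\log\pi(x)=\frac12\log T+\varrho^2\log\mathcal I_T(\varepsilon_0),\qquad x\in[0,\varepsilon_0],
$$

and (6.1) applies.

*Upper bound for $\varrho^2>\frac12$.* We have $n_T\ge(1+\varepsilon_+)^{-1}$, and the function $(\frac12-\varrho^2)\log n+2\log\log(3+n)$ is bounded above on that range. By (5.2), $\mu^\sharp$ has the required properties.

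*Upper bound for $0<\varrho^2\le\frac12$.* If $\varepsilon(\log T)^2>1$, then $n_T\le(\log T)^2$, and (5.2) gives

$$
R_T(\mu^\sharp,\psi)\le\frac12\log T+(1-2\varrho^2)\log\log T+2\log\log\bigl(3+(\log T)^2\bigr)+C\le v_T+C. \tag{6.2}
$$

For the remaining parameters we use the density

$$
\pi_T(x):=\frac1{4a}+\frac{n_T(|x|)^p}{4\,\mathcal I_T(a)},\qquad|x|\le a,
$$

which belongs to $\mathcal P$. Observe that $n_T(2\varepsilon+1/T)=n_T(\varepsilon)/2$. If $\varepsilon(\log T)^2\le1$, then (5.3) and (6.1) yield

$$
R_T(\mu^{\pi_T},\psi)\le\frac12\log T+\varrho^2\log\mathcal I_T(a)+C\le v_T+C.
$$

Combining $\mu^\sharp$ and $\mu^{\pi_T}$ with equal weights by Lemma A.3 completes the proof. □

For $0<\varrho^2<\frac12$, the dependence of the estimator on $T$ cannot be avoided. The next theorem gives the exact price.

**6.2 Theorem.** *In the setting of Theorem 6.1, let $0<\varrho^2\le\frac12$. Then*

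$$
\min_{\widetilde\mu}\ \limsup_{T\to\infty}\ \frac{\sup_{\psi\in\Psi}R_T(\widetilde\mu,\psi)-(1-\varrho^2)\log T}{\log\log T}=\varrho^2.
$$

**Proof.** The lower bound is Theorem 4.4. For the upper bound we take a mixing density of the type used by Robbins and Siegmund [18]. With $\ell(x):=3+\log(a/|x|)$, let

$$
\pi_*(x):=\frac1{4a}+\frac{\log3}{4\,|x|\,\ell(x)(\log\ell(x))^2},\qquad0<|x|\le a.
$$

This function integrates to one. It decreases on $(0,a]$, because $(\ell-1)\log\ell>2$ for $\ell\ge3$. So $\pi_*\in\mathcal P$.

The point $2\varepsilon+1/T$ lies between $1/T$ and $2/n_T$. Hence, for $T\ge16$,

$$
-\log\pi_*(2\varepsilon+1/T)\le-\log n_T+\log\log T+2\log\log\log T+C.
$$

If $\varepsilon(\log T)^2\le1$, then (5.3), together with $n_T\le T$ and $\varrho^2\le\frac12$, gives

$$
R_T(\mu^{\pi_*},\psi)\le(1-\varrho^2)\log T+\varrho^2\log\log T+2\varrho^2\log\log\log T+C.
$$

If $\varepsilon(\log T)^2>1$, the same bound holds for $\mu^\sharp$ by (6.2). Neither estimator depends on $T$, and we combine them by Lemma A.3. □

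Finally, we determine the possible gain at each small distance from the boundary.

**6.3 Theorem.** *In the setting of Theorem 6.1, let $1/T\le\delta\le\varepsilon_0$ and $\Psi_\delta:=\{\psi\in\Psi:\delta/2\le\varepsilon\le\delta\}$. Then, uniformly in $T$ and $\delta$,*

$$
\begin{aligned}
\sup_{\psi\in\Psi_\delta}R_T(\widehat\mu,\psi)&=\frac12\log T+\frac12\log\frac1\delta+O(1),\\
\inf_{\widetilde\mu}\sup_{\psi\in\Psi_\delta}R_T(\widetilde\mu,\psi)&=\frac12\log T+\Bigl(\frac12-\varrho^2\Bigr)\log\frac1\delta+O(1).
\end{aligned}
$$

**Proof.** On $\Psi_\delta$ we have $T/(2\delta)\le H_T\le2T/\delta$, so the first formula follows from Theorem 3.1. For the second, apply Theorem 4.2 with the uniform density on $[\delta/2,\delta]$, and Proposition 5.2 (i) with $n=1/\delta$. □

For fixed $\delta$ the gain stays bounded as $T\to\infty$, in agreement with the classical efficiency theory. At $\varepsilon=0$, Lemma 5.1 gives $R_T(\mu^0,\psi)\le(1-\varrho^2)\log T+C$. The saving comes from removing the term $\varrho M_t/J_t$ from the error of the MLE, which is the term that produces the non-centred part of (1.2).

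**6.4 Remark.** Let $L=0$, and suppose that there is a bank account with known interest rate $r_0$. Any investment strategy can be described by the fraction $(\widetilde\mu_t-r_0)/Y_t$ of wealth held in the stock, with some estimator $\widetilde\mu$. The growth-optimal strategy corresponds to $\widetilde\mu\equiv\mu$. If $\mathcal W$ and $\mathcal W^*$ are the two wealth processes, started from the same capital, then Itô's formula gives

$$
\log\frac{\mathcal W^*_T}{\mathcal W_T}=\frac12\int_0^T(\widetilde\mu_t-\mu)^2\,dJ_t-\int_0^T(\widetilde\mu_t-\mu)\,(\varrho\,dM_t+\bar\varrho\,dN_t).
$$

Thus $\mathbb E\log(\mathcal W_T^*/\mathcal W_T)=R_T(\widetilde\mu,\psi)$ whenever the risk is finite. Theorems 6.1–6.3 hold for every $L$, but we claim this interpretation only for $L=0$.

**6.5 Remark.** The Feller condition cannot be dropped. Fix $\theta,\kappa>0$ with $\theta\kappa<\sigma^2/2$. Then $Y$ reaches zero at an almost surely finite time $\zeta$, and (2.2) holds on $[0,\zeta)$. We have $J_t\to\infty$ as $t\uparrow\zeta$, since otherwise $M_t$, and hence $Z_t$, would have a finite limit.

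Let $\mu$ be uniformly distributed on $[\mu_-,\mu_+]$. The argument leading to (4.3) and (4.4) applies, conditionally on $Y$, to every horizon smaller than $\zeta$. It shows that the conditional Bayes risk up to time $T$ is infinite on $\{\zeta\le T\}$. So, for all large $T$, every predictable functional of $(Y,S)$ has infinite worst-case risk over $\mu\in[\mu_-,\mu_+]$.

## Appendix

### A Mixtures of likelihood-ratio processes

The three lemmas below are classical in substance, and we prove them in the form needed. Lemmas A.1 and A.3 express the mixing principle behind universal portfolios [8], [11]. Lemma A.2 combines Duncan's formula for mutual information [9] with a standard variational bound, see Barber and Agakov [1].

Let $K$ be a continuous local martingale with $K_0=0$ and $\langle K\rangle=A$. Let $f$ be predictable and locally bounded, and put $V:=\int f\,dA+K$. For bounded predictable $g$, define

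$$
\mathcal E_t(g):=\exp\Bigl\{\int_0^tg\,dV-\frac12\int_0^tg^2\,dA\Bigr\}.
$$

Then $\mathcal E(g)$ is the unique solution of $d\mathcal E=\mathcal Eg\,dV$ with $\mathcal E_0=1$. For two such processes $g$ and $g'$, completing the square gives

$$
\log\frac{\mathcal E_t(g')}{\mathcal E_t(g)}=\frac12\int_0^t\bigl((g-f)^2-(g'-f)^2\bigr)\,dA+\int_0^t(g'-g)\,dK. \tag{A.1}
$$

**A.1 Lemma.** *Let $(g^x)$ be either a finite family of bounded predictable processes, or the family of constants $g^x\equiv x$ with $x$ in a compact interval. For a probability measure $\pi$ on the index set, put*

$$
\bar g_t:=\frac{\int g^x_t\,\mathcal E_t(g^x)\,\pi(dx)}{\int\mathcal E_t(g^x)\,\pi(dx)}.
$$

*Then $\mathcal E(\bar g)=\int\mathcal E(g^x)\,\pi(dx)$.*

**Proof.** The right side starts at $1$ and solves $d\mathcal E=\mathcal E\bar g\,dV$. For a finite family this follows by linearity. For constants, apply Itô's formula to $F(V_t,A_t)$, where the smooth function $F(v,u):=\int e^{xv-x^2u/2}\pi(dx)$ satisfies $\partial_uF+\frac12\partial_v^2F=0$. □

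**A.2 Lemma.** *Suppose that $f\equiv\xi$, where $\xi$ is measurable at time $0$ and has a bounded density $\pi$ on a compact interval. Let $(\mathcal G_t)$ be a subfiltration to which $V$ is adapted, and assume that $A$ has a continuous $(\mathcal G_t)$-adapted derivative. Assume that the conditional density $\pi_t$ of $\xi$ given $\mathcal G_t$ is proportional to $\pi(x)\mathcal E_t(x)$.*

*Let $q\ge0$ be a $\mathcal G_T$-measurable random function with $\int q(x)\,dx\le1$ and $\mathbb E|\log q(\xi)|<\infty$. Then every $(\mathcal G_t)$-predictable $g$ satisfies*

$$
\frac12\,\mathbb E\int_0^T(g_t-\xi)^2\,dA_t\ge\mathbb E\log q(\xi)-\int\pi(x)\log\pi(x)\,dx.
$$

**Proof.** The left side is minimized by the posterior mean, which is the process $\bar g$ of Lemma A.1. We may assume that the minimum is finite. By Lemma A.1 and (A.1),

$$
\log\frac{\pi_T(\xi)}{\pi(\xi)}=\log\frac{\mathcal E_T(\xi)}{\mathcal E_T(\bar g)}=\frac12\int_0^T(\bar g-\xi)^2\,dA+\int_0^T(\xi-\bar g)\,dK.
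$$

The stochastic integral is square integrable and centred, so the minimum equals $\mathbb E\log(\pi_T(\xi)/\pi(\xi))$. Finally,

$$
\mathbb E\log\frac{q(\xi)}{\pi_T(\xi)}\le\mathbb E\,\frac{q(\xi)}{\pi_T(\xi)}-1\le0.\qquad\square
$$

**A.3 Lemma.** *In the model (1.1), let $(\mu^{(j)})$ be a finite or countable family of $[\mu_-,\mu_+]$-valued estimators. Suppose that on each bounded time interval all but finitely many of them coincide. Let $p_j>0$ with $\sum_jp_j=1$. Then there is a $[\mu_-,\mu_+]$-valued estimator $\bar\mu$ such that*

$$
R_T(\bar\mu,\psi)\le R_T(\mu^{(j)},\psi)+\log(1/p_j)\qquad\text{for all }j,\ T>0,\ \psi\in\Psi.
$$

**Proof.** Take $V=X$, $A=J$, $f=\mu$ and $K=\varrho M+\bar\varrho N$. Let $\bar\mu$ be the mixture of Lemma A.1 with weights $p_j$, which is a finite mixture on each bounded interval. It is built from $X$, $J$ and the given estimators, so it is an estimator. Since $\mathcal E(\bar\mu)\ge p_j\,\mathcal E(\mu^{(j)})$, formula (A.1) gives

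$$
\frac12\int_0^t(\bar\mu-\mu)^2\,dJ\le\frac12\int_0^t(\mu^{(j)}-\mu)^2\,dJ+\log\frac1{p_j}+\int_0^t(\bar\mu-\mu^{(j)})\,dK.
$$

Localization and monotone convergence finish the proof. □

### B Inequalities for continuous local martingales

The following facts can be found in Revuz and Yor [16, Chapters I–V]. Let $K$ be a continuous local martingale with $K_0=0$. On a possibly enlarged probability space there is a standard Wiener process $\beta$ with $K_t=\beta_{\langle K\rangle_t}$ for all $t\ge0$. For $x,u,T>0$, the exponential inequality states that

$$
\mathbb P\bigl(K_T\ge x,\ \langle K\rangle_T\le u\bigr)\le e^{-x^2/(2u)}. \tag{B.1}
$$

The reflection principle, combined with time inversion for the second bound, gives

$$
\mathbb P\Bigl(\sup_{v\le u}\beta_v\le x\Bigr)\le\frac x{\sqrt u},\qquad \mathbb P\Bigl(\sup_{v\ge u}\frac{|\beta_v|}v\ge x\Bigr)\le2e^{-ux^2/2}. \tag{B.2}
$$
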